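\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zz}{\mathbf{z}}

\title{On the Limits of the Pareto Axiom in Nash-Stackelberg-Nash Games under Decision-Dependent Uncertainties:\\ Quotas and Scenario Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a weak equilibrium of a Nash-Stackelberg-Nash game under decision-dependent uncertainties (DDUs), the $n$ leaders plan against one scenario, and no other feasible realization lowers all of their payoffs. We ask how far this guarantee can be improved, allowing the leaders to hedge against a common list of $k$ scenarios. An equilibrium \emph{protects} $p$ leaders if every feasible realization leaves at least $p$ leaders no worse off than in their worst listed scenario. We assume compactness, continuity and the usual convexity conditions, with every payoff quasi-convex in a $d$-dimensional uncertainty. The protection that can be guaranteed is then exactly $\min\{k,n\}$ if $d\ge n-1$, and exactly $\lceil n/(d+1)\rceil$ if $k=1$. Our main result is a game, for all $k,d$ and all sufficiently large $n$, in which no equilibrium protects more than a share $O(\log(2k)\log(2kd)/d)$ of the leaders. Its payoffs are affine in the uncertainty and its DDU set is polyhedral. Protecting a fixed positive share can therefore require $\exp(\Omega(\sqrt d))$ scenarios, although $d+1$ scenarios protect every leader of this game once the decision dependence is removed. Conversely, $\exp(O(d^2\log d))$ scenarios suffice for any fixed share below one, whatever the number of leaders.
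\end{abstract}

\section{Introduction}
\subsection{Background}
Decision-makers who share a source of uncertainty often plan against common stress scenarios. Their interests differ, so the worst case for one of them may be harmless for another. Their decisions may also change which realizations are possible. Such uncertainties are called decision-dependent uncertainties (DDUs), as opposed to decision-independent uncertainties (DIUs).

Zhang et al.\ \cite{Z} model this situation as a Nash-Stackelberg-Nash (N-S-N) game with several leaders and followers. A virtual player selects a scenario and the leaders best respond to it. The scenario obeys a Pareto axiom, whose weak form says that no feasible realization is strictly worse for every leader. They prove that such an equilibrium exists.

With many leaders this is a modest guarantee, since it permits a realization that hurts $n-1$ of them. There are two natural ways to strengthen it. One is to replace unanimity by a quota, such as one half. The other is to replace the single scenario by a short list. We study what these two changes can achieve together.

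\subsection{Literature Review}
Three lines of work bear on this question.

\noindent$\cdot$ \textit{\textbf{Equilibria under Complete Ignorance.}} In the robust games of Aghassi and Bertsimas \cite{AB}, each player has a separate worst case. In the recent model of Konczer \cite{Ko}, each has a separate endogenous prior. The Nash-Slater equilibrium \cite{ZC} uses one shared scenario, and \cite{Z} extends it to hierarchical games with DDU sets of the kind used in robust optimization \cite{NS}. Coupled strategy sets are known to make even bilinear zero-sum games computationally hard \cite{BCCF}. The obstruction found here concerns existence, and no amount of computation removes it.

\noindent$\cdot$ \textit{\textbf{Quotas and Committees.}} If the decisions are held fixed, the leaders act as voters and the realizations as candidates. For one candidate in $\R^d$ and convex preferences, Greenberg \cite{Gr} showed that the critical quota is $d/(d+1)$, the constant of Rado's centerpoint theorem \cite{Ra}. Lists correspond to the Condorcet winning sets of Elkind, Lang and Saffidine \cite{ELS}, and for them the dimension plays no role. Every finite election has a set of $O(1/\alpha)$ candidates such that no outsider is preferred to all of them by more than a share $\alpha$ of the voters \cite{JMW}. For $\alpha=1/2$, six candidates suffice \cite{CLRVW}, and this has been improved to five \cite{NSL}. These theorems keep the preferences and the candidates fixed. In a game, both react to the list.

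\noindent$\cdot$ \textit{\textbf{Weak Nets.}} A weak $\alpha$-net for a probability measure on $\R^d$ is a finite set meeting every convex set of measure at least $\alpha$. Nets exist whose size depends only on $d$ and $\alpha$ \cite{ABFK}. Matou\v{s}ek \cite{Ma} proved that weak $1/50$-nets can require $\exp(\Omega(\sqrt d))$ points, which is the closest earlier lower bound that we know. Our proofs relate $\alpha$-nets to protecting a share $1-\alpha$. His bound thus corresponds to a share of $98\%$ and to general convex payoffs. Ours holds for every positive share and for affine payoffs, whose sublevel sets are half-spaces. For half-spaces and fixed $\alpha$, every measure has a net of size polynomial in $d$ \cite{HW}, so a different mechanism is needed.

\subsection{Contribution and Organization}
We work under the hypotheses of \cite{Z}, with quasi-convexity in the uncertainty required of every leader. The dimension of the virtual player's choice is $d$.

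(i) We determine the best protection exactly in two regimes. If $d\ge n-1$, then $k$ scenarios can be guaranteed to protect $\min\{k,n\}$ leaders and no more. In particular, the one leader spared by the weak Pareto axiom cannot be replaced by two. If $k=1$, the answer is $\lceil n/(d+1)\rceil$. This second formula is the game version of Greenberg's theorem and serves as our baseline.

(ii) Our main result is that, for large $n$, the share that $k$ scenarios can be guaranteed to protect is $O(\log(2k)\log(2kd)/d)$. In the worst case, polynomially many scenarios thus improve on a single one by at most a factor $O(\log^2d)$. The dimension-free committee theorems have no counterpart in equilibrium. The example has payoffs affine in the uncertainty, and decisions enter its uncertainty set only through right-hand sides.

(iii) We prove that $\exp(O(d^2\log d))$ scenarios protect any fixed share below one, independently of $n$. The number of scenarios needed for a fixed share is therefore $\exp(d^{\Theta(1)})$. We do not determine the power of $d$, which lies between $1/2$ and $2$.

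Section 2 collects notation and tools. Section 3 defines the game and its equilibria. Section 4 states and proves the results, Section 5 works through an example, and Section 6 concludes. Two lemmas are proved in the Appendix.

\section{Notations and Preliminaries}
\subsection{Notations}
We write $[m]=\{1,\dots,m\}$ and $s_+=\max\{s,0\}$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. Throughout,
\[
D\triangleq d+1 .
\]
The probability simplex in $\R^D$ is $\Delta$. For $w\in\Delta$ and $C\subseteq[D]$, put $w(C)=\sum_{a\in C}w_a$. For a compact set $Z$, $\mathcal P(Z)$ is the compact convex set of Borel probability measures on $Z$ with the weak topology. A set-valued map is \emph{closed} if its graph is closed.

\subsection{Key Lemmas}
Besides Berge's maximum theorem, Helly's theorem and Hoeffding's inequality, we use two published results.

\begin{lem}[Kakutani--Fan--Glicksberg \cite{Gl}]\label{KFG}
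Let $K$ be a non-empty compact convex subset of a locally convex Hausdorff space. Every closed map $K\rightrightarrows K$ with non-empty convex values has a fixed point.
\end{lem}

\begin{lem}[Tyler \cite{Ty}; see also \cite{DPS}]\label{Tyler}
Let $p$ be a random vector in $\R^D$ that lies in each proper linear subspace with probability zero. There is a unique symmetric positive definite matrix $A$ of trace one such that $\theta=Ap/|Ap|$ satisfies $\mathbb E\,\theta\theta^{\mathsf T}=I/D$.
\end{lem}

\section{N-S-N Games with Scenario Lists}
\subsection{Game Model}
We use the model of \cite{Z}. Leader $i\in[n]$ chooses $x_i\in\mathcal X_i(x_{-i})\subseteq X_i$, and $X=\prod_iX_i$. The uncertain factor then takes a value $w\in\mathcal W(x)\subseteq W$. Finally the followers respond with some $y\in\mathcal G(x,w)\subseteq Y$, and leader $i$ receives $f_i(x,y,w)$.

\begin{assum}\label{A}
The sets $X_i,Y,W$ are non-empty compact convex subsets of Euclidean spaces, and the following hold.

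(a) The maps $\mathcal X_i$, $\mathcal W$ and $\mathcal G$ are continuous with non-empty compact convex values, and the graph of $\mathcal G$ is convex.

(b) Every $f_i$ is continuous, quasi-concave in $(x_i,y)$ and quasi-convex in $(y,w)$.
\end{assum}

These conditions are implied by those of \cite[Theorem 1(b)]{Z}, which asks for convexity in $(y,w)$. All our examples satisfy that stronger requirement.

The virtual player chooses a value of $w$ together with a response of the followers. We call this choice a \emph{realization} $z$, and use the following notation.

\noindent$\cdot$ If $\mathcal G$ is single-valued, and hence affine, put $z=w$, $Z=W$, $\mathcal J(x)=\mathcal W(x)$ and $\varphi_i(x,z)=f_i(x,\mathcal G(x,w),w)$.

\noindent$\cdot$ Otherwise put $z=(w,y)$, $Z=W\times Y$, $\mathcal J(x)=\{(w,y):w\in\mathcal W(x),\,y\in\mathcal G(x,w)\}$ and $\varphi_i(x,z)=f_i(x,y,w)$.

In both cases $\varphi_i$ is continuous and quasi-convex in $z$. The map $\mathcal J$ is continuous with non-empty compact convex values \cite[Appendix]{Z}. The \emph{dimension} of the game is $\dim Z$. When it is at most $d$, we regard $Z$ as a subset of $\R^d$.

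As in \cite{Z}, each leader anticipates the followers' response that suits that leader best. The planning payoff is therefore
\[
\bar f_i(x,w)\triangleq\max_{y\in\mathcal G(x,w)}f_i(x,y,w).
\]
It is continuous by the maximum theorem. It is quasi-concave in $x_i$ because $\mathcal G$ has a convex graph and $f_i$ is quasi-concave in $(x_i,y)$.

\subsection{Equilibrium}
A \emph{list} is a tuple $\zz=(z^1,\dots,z^k)\in Z^k$, with repetitions allowed. Its entries are called \emph{scenarios}, and $w^j$ is the $w$-component of $z^j$.

\begin{defn}\label{eq}
A pair $(x,\zz)\in X\times Z^k$ is a \emph{$k$-scenario equilibrium} if

(a) $z^j\in\mathcal J(x)$ for every $j\in[k]$;

(b) for every $i\in[n]$, $x_i$ maximizes $\min_{j}\bar f_i((\,\cdot\,,x_{-i}),w^j)$ over $\mathcal X_i(x_{-i})$.
\end{defn}

\begin{defn}
Given $(x,\zz)$, the \emph{loss} of leader $i$ at $z\in Z$ is
\[
\ell_i(z)\triangleq\min_{j}\varphi_i(x,z^j)-\varphi_i(x,z).
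\]
The realization $z$ \emph{hurts} leader $i$ if $\ell_i(z)>0$. An equilibrium \emph{protects $p$ leaders} if every $z\in\mathcal J(x)$ hurts at most $n-p$ leaders.

The \emph{protection number} $\pi(n,k,d)$ is the largest integer $p$ with the following property: every game with $n$ leaders and dimension at most $d$ that satisfies Assumption \ref{A} has a $k$-scenario equilibrium protecting $p$ leaders.
\end{defn}

\begin{rem}[Relation to earlier concepts]
(i) A one-scenario equilibrium that protects one leader is precisely a weak equilibrium of \cite{Z}. Their existence theorem therefore gives $\pi(n,1,d)\ge1$.

(ii) As in the Pareto axiom, the leaders who are spared may vary with the realization. Our impossibility results apply all the more if a fixed group must be spared.

(iii) Under DIUs and with single-valued $\mathcal G$, an equilibrium protecting all $n$ leaders is a robust equilibrium in the sense of \cite{AB}. Indeed, the minimum over the list bounds the minimum over $W$ from above for every deviation, and the two agree at $x$.
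\end{rem}

\section{Limits of Protection}
\subsection{Main Result}
The integers $n,k,d$ are positive throughout. The first theorem gives the exact values.

\begin{thm}\label{exact}
We have
\[
\max\bigl\{\min\{k,n\},\ \lceil n/D\rceil\bigr\}\ \le\ \pi(n,k,d)\ \le\ k\lceil n/D\rceil .
\]
In particular, $\pi(n,1,d)=\lceil n/D\rceil$, and $\pi(n,k,d)=\min\{k,n\}$ whenever $d\ge n-1$. The upper bound already holds for DIU games with non-interacting leaders and payoffs affine in $w$.
\end{thm}

Theorem \ref{exact} leaves open the possibility that about $d$ scenarios protect a majority. The main result rules this out. Put
\[
\delta_{k,d}\triangleq\frac{32\,\ln(2k)\,\ln(2kD)}{D}.
\]

\begin{thm}\label{main}
For all $k,d$ and all sufficiently large $n$, there is a game with $n$ leaders and dimension $d$ that satisfies Assumption \ref{A} and has the following properties.

(a) Each leader chooses a number in $[0,1]$. The payoff $f_i$ depends only on $(x_i,w)$. It is concave in $x_i$ and affine in $w$, and it varies by at most $1$ as $w$ ranges over $W=\Delta$. The set $\mathcal W(x)$ is a polytope with a fixed constraint matrix and right-hand sides affine in $x$.

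(b) At every $k$-scenario equilibrium, some $w\in\mathcal W(x)$ inflicts a loss of at least $1/(16D)$ on all but at most $\delta_{k,d}\,n$ leaders. Hence $\pi(n,k,d)\le\delta_{k,d}\,n$.

(c) If $\mathcal W(x)$ is replaced by $W$, some $D$-scenario equilibrium protects all $n$ leaders.
\end{thm}

The next theorem shows what remains achievable.

\begin{thm}\label{exist}
Let a game of dimension at most $d$ satisfy Assumption \ref{A}, and let $\delta\in(0,1)$.

(a) If $k\ge(17D)^{D\lceil4D\ln(1/(1-\delta))\rceil}$, some $k$-scenario equilibrium protects $\lceil\delta n\rceil$ leaders.

(b) Suppose that each $\varphi_i(x,\cdot)$ is convex and varies by at most $1$ on $Z$. Then there is a one-scenario equilibrium at which every $z\in\mathcal J(x)$ leaves at least $\delta n$ leaders with a loss of at most $\delta$.
\end{thm}

\begin{cor}\label{cor}
For $\delta\in(0,1)$, let $k(d,\delta)$ be the least $k$ such that $\pi(n,k,d)\ge\delta n$ for all $n$. Then $k(d,\delta)=1$ if and only if $\delta\le1/D$, and
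\[
\frac1{2D}\exp\sqrt{\frac{\delta D}{32}}\ \le\ k(d,\delta)\ \le\ (17D)^{D\lceil4D\ln(1/(1-\delta))\rceil}.
\]
\end{cor}

\begin{proof}
Combine Theorems \ref{exact}, \ref{main}(b) and \ref{exist}(a), using $\delta_{k,d}\le32\ln^2(2kD)/D$.
\end{proof}

\begin{rem}[Sharpness]
Both quantities in Theorem \ref{main}(b) are optimal up to a factor $O(\ln(2k)\ln(2kD))$. By Theorem \ref{exact}, the share $\delta_{k,d}$ cannot be lowered below $1/D$. By Theorem \ref{exist}(b), when $\delta_{k,d}<1$ the loss $1/(16D)$ cannot be raised above $\delta_{k,d}$.

The construction uses at least exponentially many leaders in $d$. Any example forcing $\exp(\Omega(\sqrt d))$ scenarios needs at least that many leaders, because $n$ scenarios always protect everyone.
\end{rem}

\subsection{Proof of Theorem \ref{main}}
The game has two kinds of leaders. A small minority, the \emph{monitors}, control the uncertainty set. Their best responses exclude every listed scenario that is concentrated on few coordinates. Each scenario, however, activates only a chain of constraints, so some sparse realization always stays feasible. The remaining leaders are \emph{passive}, and almost all of them fare worse under a sparse realization than under spread-out ones.

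Define
\[
h(s)=\frac{s(2s-D)}{8D^2},\qquad \eta=\frac1{4D^2},\qquad r=\lfloor8\ln k\rfloor+1,\qquad t=\lceil4\ln(kD)\rceil ,
\]
and let $\mathcal C=\{C\subseteq[D]:|C|\ge D/2\}$. Note that $h\le0$ on $[0,D/2]$ and $h\le1/8$ on $[0,D]$.

\begin{defn}\label{game}
Let $n\ge D(2^D+D^t)$. Take $W=\Delta$, $Y=\{0\}$, and $\mathcal X_i\equiv X_i=[0,1]$ for all $i$.

\noindent$\cdot$ \textbf{Monitors.} For each $C\in\mathcal C$ there is one leader with decision $x_C$ and payoff
\[
f_C=x_C\bigl(w(C)-h(|C|)\bigr)-\tfrac{\eta}{2}x_C^2 .
\]

\noindent$\cdot$ \textbf{Passive leaders.} For each sequence $T\in[D]^t$ there are $\lfloor(n-|\mathcal C|)/D^t\rfloor$ leaders with payoff $w(T)$, where $T$ is identified with the set of its entries. The leaders left over, fewer than $D^t$, have payoff zero.

\noindent$\cdot$ \textbf{Uncertainty.} The DDU set is
\begin{equation}\label{W}
\mathcal W(x)=\bigl\{w\in\Delta:\ w(C)\ge(1-x_C)/4\ \text{ for all }C\in\mathcal C\bigr\}.
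\end{equation}
\end{defn}

The uniform vector $u\in\Delta$ has $u(C)\ge1/2$ for all $C\in\mathcal C$, so $\mathcal W(x)$ is never empty. The graph of $\mathcal W$ is a polytope, which gives upper semicontinuity. If $w\in\mathcal W(x)$ and $s=\|x-x'\|_\infty$, then $(1-s)w+su\in\mathcal W(x')$, which gives lower semicontinuity. Assumption \ref{A} and assertion (a) follow.

In the next two lemmas, $(x,w^1,\dots,w^k)$ is an arbitrary $k$-scenario equilibrium of this game.

\begin{lem}[Listed scenarios are spread out]\label{spread}
For every $j\in[k]$,
\begin{equation}\label{slack}
\sigma_j(C)\triangleq w^j(C)-h(|C|)\ge0\qquad\text{for all }C\subseteq[D].
\end{equation}
Moreover, the set $H_j=\{a\in[D]:w^j_a\ge1/(16D)\}$ has more than $D/4$ elements.
\end{lem}

\begin{proof}
For $C\notin\mathcal C$, inequality \eqref{slack} holds because $h(|C|)\le0$. Let $C\in\mathcal C$ and $m_C=\min_j\sigma_j(C)$. Since $x_C\ge0$, monitor $C$ maximizes $x_Cm_C-\eta x_C^2/2$. Hence
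\begin{equation}\label{BR}
x_C=\min\{1,(m_C/\eta)_+\}.
\end{equation}
If $m_C<0$, then $x_C=0$. Feasibility of the list then gives $w^j(C)\ge1/4>h(|C|)$ for all $j$, which contradicts $m_C<0$. This proves \eqref{slack}.

Now take $C=[D]\setminus H_j$, which we may assume non-empty. By \eqref{slack},
\[
\frac{|C|(2|C|-D)}{8D^2}\le w^j(C)<\frac{|C|}{16D},
\]
and so $|C|<3D/4$.
\end{proof}

\begin{lem}[A sparse realization is feasible]\label{sparse}
Some $v\in\mathcal W(x)$ has at most $r$ non-zero coordinates.
\end{lem}

\begin{proof}
Let $\mathcal A_j=\{C\in\mathcal C:\sigma_j(C)<\eta\}$. We first show that $\mathcal A_j$ is a chain under inclusion, by the standard uncrossing argument for submodular functions. As $w^j(\cdot)$ is additive and $h$ is quadratic with leading coefficient $\eta$,
\[
\sigma_j(C\cup C')+\sigma_j(C\cap C')=\sigma_j(C)+\sigma_j(C')-2\eta\,|C\setminus C'|\,|C'\setminus C| .
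\]
If $C,C'\in\mathcal A_j$ were incomparable, the right-hand side would be negative, contrary to \eqref{slack}.

Let $C_j$ be the smallest member of $\mathcal A_j$, with $C_j=[D]$ if $\mathcal A_j$ is empty. By \eqref{BR}, $x_C=1$ unless $C$ belongs to some $\mathcal A_j$. So each constraint in \eqref{W} is either vacuous or concerns a superset of some $C_j$. Every $v\in\Delta$ with $v(C_j)\ge1/4$ for all $j$ therefore lies in $\mathcal W(x)$.

Let $v$ be the empirical distribution of $r$ independent uniform elements of $[D]$. Since $|C_j|\ge D/2$, Hoeffding's inequality gives $\Pr[v(C_j)<1/4]\le e^{-r/8}$. As $ke^{-r/8}<1$, some outcome satisfies all $k$ requirements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assertion (a) was verified above.

\textit{\textbf{Assertion (b):}} Take $v$ from Lemma \ref{sparse}. Suppose that $T$ avoids the support of $v$ and meets every $H_j$. Then $v(T)=0$ and $\min_jw^j(T)\ge1/(16D)$. Every passive leader of type $T$ thus loses at least $1/(16D)$ at $v$.

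A uniformly random $T\in[D]^t$ meets the support of $v$ with probability at most $rt/D$. By Lemma \ref{spread}, it misses some $H_j$ with probability at most
\[
k(3/4)^t\le ke^{-t/4}\le1/D .
\]
The monitors and the leaders left over number at most $2^D+D^t\le n/D$. In total, at most $(rt+2)n/D$ leaders lose less than $1/(16D)$. Finally,
\[
rt+2\le(8\ln k+1)(4\ln(kD)+1)+2\le32\ln(2k)\ln(2kD).
\]

\textit{\textbf{Assertion (c):}} List the $D$ vertices of $\Delta$ and let every leader best respond. The leaders no longer interact, so this is an equilibrium. An affine function on $\Delta$ attains its minimum at a vertex, so no realization hurts anyone.
\end{proof}

\subsection{Proofs of Theorems \ref{exact} and \ref{exist}}
For the existence statements we add an auxiliary player, who randomizes over the most damaging realizations. Fix $q\in[n]$. Let $\Gamma_q(x,\zz,z)$ be the $q$-th largest of the losses $\ell_1(z),\dots,\ell_n(z)$. Let $\mathcal E_q$ be the set of triples $(x,\zz,\nu)\in X\times Z^k\times\mathcal P(Z)$ such that Definition \ref{eq}(b) holds and $\nu$ is supported on the maximizers of $\Gamma_q(x,\zz,\cdot)$ over $\mathcal J(x)$.

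\begin{lem}\label{fix}
(a) The set $\mathcal E_q$ is compact.

(b) If $\Lambda:\mathcal P(Z)\rightrightarrows Z^k$ is closed with non-empty convex values, some $(x,\zz,\nu)\in\mathcal E_q$ has $\zz\in\Lambda(\nu)$.

(c) Let $(x,\zz,\nu)\in\mathcal E_q$ and $\gamma\ge0$. Suppose that some $z\in\mathcal J(x)$ inflicts a loss above $\gamma$ on at least $q$ leaders. Then there are a leader $i$ and a number $\beta>\gamma$ with $\nu\{\ell_i>\beta\}\ge q/n$.
\end{lem}

The sets $\{z\in Z:\ell_i(z)\ge\beta\}$ are compact and convex. For $\beta>0$ they contain no listed scenario, since $\ell_i(z^j)\le0$. So Lemma \ref{fix}(c) leads to a contradiction if the list is a weak net for $\nu$. To apply part (b), the net must be chosen continuously in $\nu$, as in the next lemma.

\begin{lem}[Continuous weak nets]\label{net}
Let $Z\subseteq\R^d$ be non-empty, compact and convex. Let $\alpha\in(0,1)$ and $k\ge(17D)^{D\lceil4D\ln(1/\alpha)\rceil}$. For every $\rho>0$ there is a continuous map $\Lambda_\rho:\mathcal P(Z)\to Z^k$ such that, for every $\nu$ and every compact convex $K\subseteq Z$:

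(a) if $\nu(K)=1$, all entries of $\Lambda_\rho(\nu)$ are within distance $\rho$ of $K$;

(b) if $\nu(K)\ge\alpha$, some entry of $\Lambda_\rho(\nu)$ is within distance $\rho$ of $K$.
\end{lem}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{exact}]
Scenarios may be repeated, so $\pi$ is non-decreasing in $k$.

\textit{\textbf{The bound $\pi\ge\min\{k,n\}$:}} We may assume $k\le n$. Let the leaders best respond as in Definition \ref{eq}(b), and let $z^j$ minimize $\varphi_j(x,\cdot)$ over $\mathcal J(x)$. By the maximum theorem and Assumption \ref{A}, this defines a closed map on $X\times Z^k$ with non-empty convex values. A fixed point is an equilibrium at which no feasible realization hurts any of the leaders $1,\dots,k$.

\textit{\textbf{The bound $\pi\ge\lceil n/D\rceil$:}} We may assume $k=1$. Let $\Lambda(\nu)$ be the intersection of all compact convex $K\subseteq Z$ with $\nu(K)>d/D$. Any $d+1$ of these sets intersect, so $\Lambda(\nu)\ne\emptyset$ by Helly's theorem. If $\nu_m\to\nu$ and $\nu(K)>d/D$, then each closed $\rho$-neighborhood of $K$ in $Z$ has $\nu_m$-measure above $d/D$ for large $m$. Hence $\Lambda$ is closed.

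Apply Lemma \ref{fix}(b) with $q=\lfloor dn/D\rfloor+1$. Since $\nu(\mathcal J(x))=1$, we have $z^1\in\mathcal J(x)$, so $(x,z^1)$ is an equilibrium. If a feasible realization hurt $q$ leaders, Lemma \ref{fix}(c) would give $i$ and $\beta>0$ with $\nu\{\ell_i\ge\beta\}>d/D$. Then $\ell_i(z^1)\ge\beta$, which is false. The equilibrium thus protects $n-\lfloor dn/D\rfloor=\lceil n/D\rceil$ leaders.

\textit{\textbf{The upper bound:}} We may assume $k\le d$, since otherwise $k\lceil n/D\rceil\ge n$. Fix affinely independent points $p_1,\dots,p_D$ in the closed unit ball of $\R^d$.

For a $(k-1)$-dimensional affine subspace $F$, let $\bar p_l$ be $p_l$ minus its orthogonal projection onto $F$. The vectors $\bar p_l$ span the space orthogonal to $F$, which has dimension $D-k$. Let $s(F)$ be the maximum, over $I\subseteq[D]$ with $|I|=D-k$, of the least singular value of the matrix $(\bar p_l)_{l\in I}$. This function is positive and continuous. It therefore has a minimum $s_0>0$ on the compact set of those $F$ that meet the unit ball. Put $R=1+9\sqrt d/s_0$.

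Let $\mathcal W(x)\equiv W$ be the ball of radius $R$ about the origin, and let $Y=\{0\}$. Split the leaders into $D$ groups, possibly empty, of size at most $\lceil n/D\rceil$. A leader $i$ in group $l$ chooses $x_i\in\R^d$ with $|x_i|\le R+1$ and receives
\begin{equation}\label{euclid}
f_i=x_i^{\mathsf T}(p_l-w)-\tfrac12|x_i|^2 .
\end{equation}

Consider any $k$-scenario equilibrium. Let $P$ be the convex hull of its list, $b_l$ the point of $P$ nearest to $p_l$, and $c_l=p_l-b_l$. The minimum of \eqref{euclid} over the list is at most $x_i^{\mathsf T}c_l-|x_i|^2/2$. Equality holds at $x_i=c_l$, because $c_l^{\mathsf T}(w^j-b_l)\le0$ for all $j$. Hence $x_i=c_l$, and the loss of group $l$ at $w$ is $c_l^{\mathsf T}(w-b_l)$.

If $P$ misses the unit ball, the loss at $w=0$ is $|b_l|^2-p_l^{\mathsf T}b_l>0$ for every $l$. All leaders are then hurt.

Otherwise pick $o\in P$ with $|o|\le1$. Then $|c_l|\le2$ and $|b_l|\le3$. Take a $(k-1)$-dimensional affine subspace $F\supseteq P$ and a set $I$ attaining $s(F)$. There is a vector $v$ orthogonal to $F$ with $|v|\le\sqrt d/s_0$ and $\bar p_l^{\mathsf T}v=1$ for all $l\in I$. Since $b_l\in F$, also $c_l^{\mathsf T}v=1$ for $l\in I$. The point $w=o+9v$ lies in $W$, and
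\[
c_l^{\mathsf T}(w-b_l)\ge9-2\cdot4>0\qquad(l\in I).
\]
So $w$ hurts all leaders outside $k$ of the groups.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Put $\alpha=1-\delta$ and $q=\lfloor\alpha n\rfloor+1$. Then $q\le n$, $q/n>\alpha$ and $n-(q-1)=\lceil\delta n\rceil$.

\textit{\textbf{Assertion (a):}} By Lemmas \ref{fix}(b) and \ref{net}, for each $\rho>0$ there is a triple $(x_\rho,\zz_\rho,\nu_\rho)\in\mathcal E_q$ with $\zz_\rho=\Lambda_\rho(\nu_\rho)$. Along some sequence $\rho\to0$, these triples converge to a point $(x,\zz,\nu)\in\mathcal E_q$. By Lemma \ref{net}(a), all entries of $\zz_\rho$ are within $\rho$ of $\mathcal J(x_\rho)$. As $\mathcal J$ is closed, $(x,\zz)$ is a $k$-scenario equilibrium.

Suppose that a feasible realization hurts $q$ leaders at $(x,\zz)$. Lemma \ref{fix}(c) gives $i$ and $\beta>0$ with $\nu\{\ell_i>\beta\}>\alpha$, where $\ell_i$ is the loss at $(x,\zz)$. The set $\{\ell_i>\beta\}$ is open in $Z$. Hence the compact convex set $K=\{\ell_i\ge\beta\}$ satisfies $\nu_\rho(K)\ge\alpha$ for all small $\rho$ in the sequence. By Lemma \ref{net}(b) and passage to the limit, some $z^j$ lies in $K$. This contradicts $\ell_i(z^j)\le0$.

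\textit{\textbf{Assertion (b):}} Apply Lemma \ref{fix}(b) with $k=1$ and $\Lambda(\nu)$ the barycenter of $\nu$. The result is an equilibrium because $\mathcal J(x)$ is convex. By Jensen's inequality, $\int\ell_i\,d\nu\le0$ for every $i$.

Suppose that a feasible realization inflicts a loss above $\delta$ on $q$ leaders. By Lemma \ref{fix}(c), some $i$ has $m\triangleq\nu\{\ell_i>\delta\}>1-\delta$. Since $\ell_i$ varies by at most $1$, it exceeds $\delta-1$ everywhere. Thus
\[
\int\ell_i\,d\nu\ge m\delta+(1-m)(\delta-1)=m+\delta-1>0,
\]
a contradiction.
\end{proof}

\section{An Illustrative Example}
We use the game \eqref{euclid} to compare lists at fixed decisions with lists in equilibrium. Take $n=D=100$ and $k=10$. Identify $\R^{99}$ with the hyperplane $\sum_aw_a=1$ of $\R^{100}$, with origin at the uniform vector $u$. Let $p_i$ be the $i$-th coordinate vector, and let $W$ be the ball of radius $R$ about $u$ from the proof of Theorem \ref{exact}.

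Split the leaders into ten blocks of ten, and list the uniform distribution on each block. A leader $i$ in block $B$ responds with $p_i$ minus the uniform distribution on $B$. All ten scenarios then give this leader the same payoff, and the loss at $w$ is
\[
a_i(w)=w_i-w(B)/10 .
\]
Pick one leader from each block, and let $w$ be uniform on the other ninety. These ninety each lose $1/90-1/100>0$. By the proof of Theorem \ref{exact}, every ten-scenario equilibrium admits a realization that hurts at least ninety leaders.

Now keep these decisions fixed and change the list. Let $v$ have five entries $R/10$ and five entries $-R/10$ in each block, and list only $u+v$ and $u-v$. A realization $w\in W$ now hurts leader $i$ exactly when $a_i(w)>R/10$. The vector $a(w)$ is an orthogonal projection of $w-u$, so $|a(w)|\le R$, and its entries sum to zero. If $m\ge1$ leaders are hurt, then $m<100$ and the Cauchy--Schwarz inequality gives
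\[
R^2\ge|a(w)|^2>\frac{R^2}{100}\Bigl(m+\frac{m^2}{100-m}\Bigr)=R^2\,\frac{m}{100-m}.
\]
Hence $m\le49$. At fixed decisions, two scenarios protect a majority. Once the leaders respond to those two scenarios, a single realization can again hurt at least ninety of them.

\section{Conclusion}
Measured by the number of leaders spared, the Pareto axiom of \cite{Z} cannot be improved when $d\ge n-1$, and each further scenario adds exactly one leader to the guarantee. With many more leaders than dimensions, one scenario protects a share $1/(d+1)$. In the worst case, polynomially many scenarios improve this share only by a polylogarithmic factor. In our main example this is caused by decision dependence: shrinking a simplex turns a game that $d+1$ scenarios protect completely into one that lists of length $\exp(\Omega(\sqrt d))$ barely protect.

Two questions remain open. The first is the correct power of $d$ in Corollary \ref{cor}. The second is whether polynomially many scenarios always protect a majority when the payoffs are affine in $w$ and the uncertainty set is an arbitrary fixed convex body.

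\section{Appendix: Proofs of Lemma \ref{fix} and Lemma \ref{net}}

\begin{proof}[Proof of Lemma \ref{fix}]
\textit{\textbf{Assertions (a) and (b):}} Let $\mathcal B(x,\zz)$ be the product of the leaders' best-response sets in Definition \ref{eq}(b). A minimum of finitely many continuous quasi-concave functions is continuous and quasi-concave. By the maximum theorem, $\mathcal B$ is therefore closed with non-empty convex values.

The function $\Gamma_q$ is continuous. Its set of maximizers $\mathcal M(x,\zz)\subseteq\mathcal J(x)$ is thus non-empty, compact and upper semicontinuous in $(x,\zz)$. Suppose that $(x_m,\zz_m,\nu_m)\to(x,\zz,\nu)$ with $\nu_m$ supported on $\mathcal M(x_m,\zz_m)$. Every closed neighborhood of $\mathcal M(x,\zz)$ has full $\nu_m$-measure for large $m$, and hence full $\nu$-measure. So the map $(x,\zz)\mapsto\mathcal P(\mathcal M(x,\zz))$ is closed, and its values are non-empty and convex.

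It follows that $\mathcal E_q$ is a closed subset of a compact space, which is (a). For (b), apply Lemma \ref{KFG} to
\[
(x,\zz,\nu)\mapsto\mathcal B(x,\zz)\times\Lambda(\nu)\times\mathcal P(\mathcal M(x,\zz)).
\]

\textit{\textbf{Assertion (c):}} The maximum of $\Gamma_q(x,\zz,\cdot)$ over $\mathcal J(x)$ exceeds $\gamma$. Choose $\beta$ strictly between $\gamma$ and this maximum. At every point in the support of $\nu$, at least $q$ losses exceed $\beta$. Hence $\sum_i\nu\{\ell_i>\beta\}\ge q$, and one term is at least $q/n$.
\end{proof}

The next proof repeatedly takes a center and discards mass beyond a separating hyperplane, an idea used for weak nets by Har-Peled and Jones \cite{HJ}. We combine it with the normalization of Lemma \ref{Tyler}, also known from Forster's work \cite{Fo}. The hyperplane can then be taken from a fixed finite set, which makes the construction continuous.

\begin{proof}[Proof of Lemma \ref{net}]
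Let $Z_\rho$ be the closed $\rho$-neighborhood of $Z$ in $\R^d$. Let $\mathfrak M$ be the set of non-zero finite absolutely continuous measures on $Z_\rho$, with the weak topology. For $\mu\in\mathfrak M$, write $\mathbb E_\mu$ for expectation under the normalized measure. Put $\hat z=(z,1)\in\R^D$.

\textit{\textbf{Step 1: a continuous center.}} For $\mu\in\mathfrak M$, the vector $\hat z$ lies in each proper linear subspace with probability zero. Let $A_\mu$ be the matrix given by Lemma \ref{Tyler}, and put
\[
\theta_\mu(z)=\frac{A_\mu\hat z}{|A_\mu\hat z|},\qquad
c(\mu)=\frac{\mathbb E_\mu\bigl[z/|A_\mu\hat z|\bigr]}{\mathbb E_\mu\bigl[1/|A_\mu\hat z|\bigr]} .
\]
The point $c(\mu)$ lies in the convex hull of the support of $\mu$. The vector $A_\mu(c(\mu),1)$ is a positive multiple of $\mathbb E_\mu\theta_\mu$.

The matrix $A_\mu$ is continuous in $\mu$. To see this, let $\mu_m\to\mu$ in $\mathfrak M$, and pass to a subsequence along which $A_{\mu_m}\to A$. The limit $A$ is positive semidefinite with trace one, so the open set $\{z:A\hat z\ne0\}$ has full $\mu$-measure. On this set the bounded functions $\theta_{\mu_m}$ converge locally uniformly to $\theta=A\hat z/|A\hat z|$. Hence $\mathbb E_\mu\theta\theta^{\mathsf T}=I/D$. This forces $A$ to be non-singular, and uniqueness gives $A=A_\mu$. Consequently $\theta_\mu(z)$ is jointly continuous, and $c(\mu)$ is continuous.

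\textit{\textbf{Step 2: discarding mass.}} Put $\kappa=1/(8D)$. Fix a set $\mathcal N$ of unit vectors in $\R^D$ such that every unit vector is within $\kappa$ of one of them. By the usual volume bound we may take $2\le|\mathcal N|\le(1+2/\kappa)^D\le(17D)^D$. For $e\in\mathcal N$, define $\mu^e$ by
\[
d\mu^e=\bigl(1-(e^{\mathsf T}\theta_\mu-\kappa)_+\bigr)\,d\mu .
\]
The density lies in $[\kappa,1]$. Thus $\mu\mapsto\mu^e$ is a continuous map of $\mathfrak M$ into itself that preserves supports.

We claim that if $K'$ is non-empty, compact and convex and $c(\mu)\notin K'$, then some $e\in\mathcal N$ satisfies
\begin{equation}\label{drop}
\mu^e(K')=\mu(K'),\qquad\mu^e(Z_\rho)\le\Bigl(1-\frac1{4D}\Bigr)\mu(Z_\rho).
\end{equation}
Choose $\lambda\in\R^D$ with $\lambda^{\mathsf T}\hat z<0$ on $K'$ and $\lambda^{\mathsf T}(c(\mu),1)\ge0$. Let $u$ be the unit vector in the direction $A_\mu^{-1}\lambda$. Then $u^{\mathsf T}\theta_\mu<0$ on $K'$, and $\mathbb E_\mu u^{\mathsf T}\theta_\mu\ge0$. Therefore
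\[
\mathbb E_\mu(u^{\mathsf T}\theta_\mu)_+\ge\tfrac12\mathbb E_\mu|u^{\mathsf T}\theta_\mu|\ge\tfrac12\mathbb E_\mu(u^{\mathsf T}\theta_\mu)^2=\frac1{2D}.
\]
Take $e\in\mathcal N$ with $|e-u|\le\kappa$. The function $(e^{\mathsf T}\theta_\mu-\kappa)_+$ vanishes on $K'$. It is also at least $(u^{\mathsf T}\theta_\mu)_+-2\kappa$ everywhere, so its mean is at least $1/(4D)$. This proves \eqref{drop}.

\textit{\textbf{Step 3: the net.}} Put $\tau=\lceil4D\ln(1/\alpha)\rceil$. Given $\nu\in\mathcal P(Z)$, let $\mu_\emptyset$ be its convolution with the uniform distribution on the ball of radius $\rho$. For a word $\omega$ over $\mathcal N$ and a letter $e$, define $\mu_{\omega e}=(\mu_\omega)^e$. There are at most $|\mathcal N|^\tau\le k$ words of length less than $\tau$. Let $\Lambda_\rho(\nu)$ list the projections onto $Z$ of the corresponding points $c(\mu_\omega)$, in a fixed order and padded by repetition. By Steps 1 and 2, $\Lambda_\rho$ is continuous.

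Let $K\subseteq Z$ be compact and convex, and let $K'$ be its closed $\rho$-neighborhood in $\R^d$. Then $\mu_\emptyset(K')\ge\nu(K)$. Projection onto $Z$ does not increase the distance to $K$, so it suffices to locate the points $c(\mu_\omega)$.

If $\nu(K)=1$, every $\mu_\omega$ is supported in $K'$, and so every $c(\mu_\omega)$ lies in $K'$. This proves (a).

Now let $\nu(K)\ge\alpha$, and suppose that $c(\mu_\omega)\notin K'$ for all words of length less than $\tau$. Applying \eqref{drop} $\tau$ times gives a word $\omega$ with
\[
\alpha\le\mu_\omega(K')\le\mu_\omega(Z_\rho)\le\Bigl(1-\frac1{4D}\Bigr)^\tau<\alpha .
\]
This contradiction proves (b).
\end{proof}

\end{document}
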